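# Testing Advice Without Taking It: The Exact Cost of Adopting a Correlated Equilibrium Harmlessly

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator recommends actions to learning agents, each of whom can check only its own incentive constraints. We ask whether the agents can discover that the advice is a correlated equilibrium, and switch to it, under a strong no-harm guarantee. If even one agent objects or does not run the test, the entire infinite play must be within total variation distance $\alpha$ of the play of the original learning algorithms. For learners that keep exploring, we show that this is possible, in every finite stochastic game, if and only if the mediator's signals cannot be split into two independent groups. When exploration rounds are announced, we also determine the cost: $(1+o(1))\ln(1/\alpha)/\Gamma$ signals are necessary and sufficient. Here $\Gamma$ is an explicit entropy formula, dual to the multiterminal secret key capacity.

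## 1 Introduction

Agents who learn by interacting can often do better by following a mediator who recommends a correlated equilibrium [4]. When utilities are private, however, no single agent can tell whether the advice is an equilibrium. Hines and Larson [18] proposed a statistical test for this problem with two goals. Good advice should be adopted, and bad advice should leave the agents no worse off than their own learning algorithms would.

Their test works by trying the advice, which limits the second guarantee. It covers only long-run average utility. It requires learning algorithms that forget the past after every trial, and it requires the objecting agents to take part. Hines and Larson suggested extending the approach to stochastic games, but there a single round of bad advice can cause permanent damage. Later equilibrium tests [5, 14] also examine play that already follows the distribution being tested.

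In this paper we show that advice need not be tried at all. An agent who likes the advice keeps running its learning algorithm, but draws the algorithm's random choices from the mediator's signals. This can be arranged so that the distribution of play does not change, and yet the agents find out whether all of them are doing it. We prove three results.

- **When it is possible.** For exploring learners, tests with arbitrarily small harm exist exactly when the signals do not split into two independent groups. In particular, a Nash equilibrium recommended through independent signals has no such test.
- **What it costs.** With announced exploration, the optimal sample size is $\ln(1/\alpha)/\Gamma\pm O(\sqrt{\ln(1/\alpha)})$, where $\Gamma$ is given in Definition 2. This holds for any number of agents. The lower bound covers all interactive tests and all learning algorithms.
- **What agents must know.** If learners explore at times known only to themselves, as in $\epsilon$-greedy Q-learning, then $O(\ln(1/\alpha))$ rounds still suffice.

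The closest earlier idea is covert computation [2, 9], in which parties learn that a protocol took place only if all of them ran it. That work rests on cryptographic assumptions and restricts observers to polynomial time. Our problem is an unconditional version of covertly computing an AND, with the mediator as the only shared resource. Secret handshakes in games go back to Robson [20]. Messages can be hidden in random choices by arithmetic decoding [3, 17], and Chen and Gündüz [10] study distribution-preserving communication in MDPs when sender and receiver have common randomness.

For two agents, $\Gamma$ is the mutual information, as in testing against independence [1]. For more agents, it is obtained from the secret key capacity [7, 12] by replacing total correlation with Han's dual total correlation [16]. The latter has been used as a bound on common information [8]. We know of no earlier problem whose exact solution is $\Gamma$.

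## 2 Background

There are $n\ge2$ agents, $N=\{1,\dots,n\}$. Agent $i$ has a finite action set $A_i$ with $|A_i|\ge2$, and $A=\prod_iA_i$. In each round the agents act simultaneously. The game then moves to a state drawn from a distribution that depends on the current state and the joint action. There are finitely many states, and a *repeated game* is the case of one state. The history $h$ of states and actions is public, while utilities are private. A *learning algorithm* $L_i$ maps each history to a distribution $L_i(\cdot|h)$ on $A_i$.

At the start of round $t$ the mediator draws $s^t$ from a public distribution $\sigma$ on a finite set $S=\prod_iS_i$, independently of the past. Agent $i$ sees only $s_i^t$, which determines a recommended action for each state. In a repeated game we take $S_i=A_i$. As in [18], learning algorithms ignore the signals.

**Definition 1.** *The advice is a correlated equilibrium if following it is a best response for every agent when all the others follow it. In a repeated game with utilities $u_i$, this means that for all $i$ and all $s_i,a_i\in A_i$,*
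$$\sum_{s_{-i}}\sigma(s_i,s_{-i})\,[u_i(s_i,s_{-i})-u_i(a_i,s_{-i})]\ge0.$$

For $B\subseteq N$, let $H(B)$ be the entropy of $s_B$ in nats, and let $H(B|N\setminus B)=H(N)-H(N\setminus B)$.

**Definition 2.** *The distribution $\sigma$ is connected if there is no nonempty $B\subsetneq N$ for which $s_B$ and $s_{N\setminus B}$ are independent. For a partition $\mathcal P$ of $N$ into at least two blocks, let*
$$D(\mathcal P)=H(N)-\sum_{B\in\mathcal P}H(B|N\setminus B).$$
*The handshake capacity of $\sigma$ is*
$$\Gamma=\min_{\mathcal P}\frac{D(\mathcal P)}{|\mathcal P|-1}.$$

By the chain rule, $D(\mathcal P)\ge I(s_B;s_{N\setminus B})$ for every $B\in\mathcal P$, with equality when there are two blocks. Hence $\Gamma>0$ if and only if $\sigma$ is connected.

We write $[m]=\{1,\dots,m\}$. Given a sample size $l$, we let $x_i=(s_i^1,\dots,s_i^l)$ and $x=(x_1,\dots,x_n)$. We write $p(x)$ for the probability of $x$, and $p(x_B)$ for its marginals.

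## 3 Setup

Before play, each agent privately decides whether it *consents*. Let $K$ be the set of consenting agents. If each agent consents exactly when its own condition in Definition 1 holds, then $K=N$ if and only if the advice is a correlated equilibrium. An agent may also lie outside $K$ because it has never heard of the test. We therefore allow every $K$, and agents outside $K$ simply run $L_i$.

A *test* $\Lambda$ gives each consenting agent a strategy $\Lambda_i$. This strategy may use the history, the agent's own signals and private coins, but not $K$. In any round the agent may *accept* the advice. Unless stated otherwise, it then follows the advice forever. The test has *sample size* $l$ if agents read only their first $l$ signals before accepting.

The *record* is the infinite history if nobody accepts. Otherwise it stops with the first round in which someone accepts, and a special symbol replaces the action of each accepting agent. Let $P_K$ be the distribution of the record. Thus $P_\emptyset$ describes play under $L=(L_1,\dots,L_n)$.

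**First goal:** If $K=N$, then all agents accept, and from some time on they all follow the advice. The probability of this event is the *power* of the test.

**Second goal:** For every $K\ne N$, the total variation distance between $P_K$ and $P_\emptyset$ is at most $\alpha$. We then call the test *$\alpha$-harmless*.

The second goal implies that the expectation of every $[0,1]$-valued function of the play changes by at most $\alpha$. This covers discounted utility, average utility and the probability of ever entering a bad state.

Our tests need the learners to randomize. We use either of two conditions.

**Announced exploration:** For each agent $j$ there is a public set $R_j$ of histories at which $L_j(\cdot|h)$ is publicly known, and $P_\emptyset$-almost surely
$$\prod_{t:\,h^t\in R_j}L_j(a_j^t|h^t)=0.\tag{1}$$
For example, $L_j$ may play uniformly in rounds $2,4,8,\dots$ and be arbitrary and private in all other rounds.

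**Hidden exploration:** In round $t$, every $L_j$ gives every action probability at least $\gamma_t$. The sequence $\gamma_t$ is public and nonincreasing, and $\sum_t\gamma_t^{2(n-1)}=\infty$. Nothing else about $L_j$ is known to the other agents.

## 4 The Initial Algorithm

In this section we assume announced exploration. The first step is to turn exploration into a public channel, using the interval algorithm [17].

**Lemma 1.** *Fix a finite or infinite list of speakers, with a finite alphabet and an earliest starting round for each. The agents can transmit the speakers' messages in order, each without error and almost surely in finite time, so that the following hold.*

1. *A consenting speaker may choose its message using private coins, the earlier messages, and the signals it has received by its earliest starting round.*
2. *The message read from a non-consenting speaker is uniform, and independent of the signals and the earlier messages.*
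3. *Given the messages, the distribution of play depends neither on $K$ nor on the signals. If the messages are independent and uniform, the play has distribution $P_\emptyset$.*

*Proof.* To send $y\in[m]$, agent $j$ draws $U$ uniformly from the cell $[(y-1)/m,\,y/m)$. All agents keep track of an interval $I$, initially $[0,1)$. At each history $h\in R_j$, this interval is cut into consecutive pieces with lengths proportional to $L_j(a|h)$, $a\in A_j$. Agent $j$ plays the action whose piece contains $U$, and that piece replaces $I$. Transmission ends when $I$ lies in a single cell. All other actions are drawn from $L$ with fresh coins.

If $y$ is uniform, then given the history $U$ is uniform on $I$, so agent $j$ is playing exactly $L_j$. A non-consenting agent can therefore be regarded as sending a fresh uniform message. This gives the three properties.

When the messages are independent and uniform, Equation 1 shows that the length of $I$ would tend to zero in an endless transmission. Since $U$ is almost surely interior to its cell, every transmission ends. Each finite sequence of messages has positive probability in this case, so transmissions end almost surely for every such sequence. □

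The agents in $V=[n-1]$ will speak in order, and agent $n$ will compare their messages with its own signals. The messages must be short enough to be jointly uniform, yet long enough that a missing speaker is noticed. The next lemma shows that these requirements leave a margin of $\Gamma$. We write $r(B)=\sum_{j\in B}r_j$.

**Lemma 2.** *There are numbers $r_j$, $j\in V$, such that for every nonempty $B\subseteq V$,*
$$H(B|N\setminus B)+\Gamma\le r(B)\le H(B).\tag{2}$$

Random hashing [11] at slightly lower rates gives nearly uniform messages. This is not enough, because any departure from uniformity counts as harm, and the harm must be exponentially small in $l$. The following lemma corrects a random hash so that it is exactly uniform under several distributions at once.

**Lemma 3.** *Let $\nu_1,\dots,\nu_d$ be distributions on a finite set $X$. Let $m\ge1$ be an integer and let $\theta,\eta\in(0,1)$. There is a set $X^*\subseteq X$ with $|X^*|\le dm/\theta$ for which the following holds. For a uniformly random function $g:X\to[m]$, except with probability $2dm\exp(-\eta^2/(3d^2\theta))$, there are distributions $W(\cdot|z)$ on $[m]$, $z\in X$, such that*

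- *(a) $\sum_z\nu_k(z)W(y|z)=1/m$ for all $k$ and $y$;*
- *(b) $W(y|z)\le\mathbf 1[g(z)=y]+2/m$ for all $y$ and $z$;*
- *(c) $W(g(z)|z)\ge1-\eta$ for all $z\notin X^*$.*

Both lemmas are proved in the Appendix. We now use them to choose the messages.

**Lemma 4.** *Let $\sigma$ be connected and $\beta\in(0,1)$. There is a constant $c$ such that, for all large $l$, there are rules by which each consenting $j\in V$ chooses a message $y_j$ from $(x_j,y_1,\dots,y_{j-1})$, and a rule by which agent $n$ decides from $(x_n,y_1,\dots,y_{n-1})$ whether it is convinced, with these properties.*

1. *For every $K$, the vector $(y_1,\dots,y_{n-1})$ is exactly uniform.*
2. *If $K=N$, agent $n$ is convinced with probability at least $1-\beta$.*
3. *If $n\in K\ne N$, agent $n$ is convinced with probability at most $\exp(-l\Gamma+c\sqrt l)$.*

*Proof.* Let $\Delta=c_0\sqrt l$, and let $\mathcal T$ be the set of $x$ with $|\ln p(x_B)+lH(B)|\le\Delta$ for all nonempty $B\subseteq N$. By Chebyshev's inequality we can fix $c_0>0$ so that $\Pr[x\notin\mathcal T]\le\beta/9$.

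Speaker $j$ has alphabet size $m_j=\lceil e^{lr_j-3\Delta}\rceil$, and we write $m(B)=\prod_{j\in B}m_j$. Since $r_j\ge\Gamma>0$, we have $m_j\le2e^{lr_j-3\Delta}$ for large $l$. Draw independent random functions $g_j:S_j^l\to[m_j]$. Agent $n$ is convinced if some $x'\in\mathcal T$ has $x'_n=x_n$ and $g_j(x'_j)=y_j$ for all $j\in V$.

**The messages are uniform.** We define the speakers' rules inductively. Suppose that $y_{<j}$ is uniform for every $K$, and fix its value. For each $J\subseteq[j-1]$, let $\nu_J$ be the distribution of $x_j$ given $y_{<j}$ when the earlier consenting speakers are exactly $J$. These distributions do not depend on $g_j$.

Apply Lemma 3 to them, repeating some if necessary, with
$$g=g_j,\qquad m=m_j,\qquad d=2^n,\qquad\theta=e^{-\Delta},\qquad\eta=\beta/(9n).$$
Call the exceptional set $X_j^*(y_{<j})$. Agent $j$ draws $y_j$ from $W(\cdot|x_j)$. If the lemma fails for $g_j$, it draws $y_j$ uniformly, which still satisfies (a) and (b). By (a), $y_j$ is uniform given $y_{<j}$ for every $K$. This proves property 1 for every choice of $g=(g_j)$.

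The probability that any application of Lemma 3 fails is at most $2nd\,m(V)\exp(-\eta^2e^{\Delta}/(3d^2))$. This tends to zero because $m(V)=e^{O(l)}$.

**All agents consent.** Let $y_j^*=g_j(x_j)$. We first show that $x_j$ is unlikely to lie in $X_j^*(y^*_{<j})$. For fixed $g$, let $\mu$ be the probability mass function of the pair $(x_j,y_{<j}^*)$.

Fix $x\in\mathcal T$. Group the vectors $x'$ with $x'_j=x_j$ according to the set $B\subseteq[j]$ of coordinates in $[j]$ on which they agree with $x$. The upper bound in Equation 2 then gives
$$\mathbb E_g\,\mu(x_j,y^*_{<j})\le\sum_{B\subseteq[j],\,j\in B}\frac{p(x_B)\,m(B)}{m([j])}\le\frac{4^ne^{-2\Delta}}{m([j])}.$$
Put $\tau=e^{-3\Delta/2}/m([j])$. By Markov's inequality, the probability that $x\in\mathcal T$ and $\mu(x_j,y^*_{<j})>\tau$ is at most $4^ne^{-\Delta/2}$.

For each $g$ there are at most $de^{\Delta}m([j])$ pairs $(x_j,y_{<j})$ with $x_j\in X_j^*(y_{<j})$. Those of mass at most $\tau$ have total mass at most $de^{-\Delta/2}$. Therefore
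$$\Pr[x\in\mathcal T,\ x_j\in X_j^*(y_{<j}^*)]\le(4^n+d)e^{-\Delta/2}\to0.$$

Outside these events, (c) shows that $y=y^*$ except with probability $n\eta$. If $y=y^*$ and $x\in\mathcal T$, then agent $n$ is convinced. For large $l$, its probability of not being convinced, averaged over $g$, is thus at most $\beta/3$.

**Some speaker does not consent.** For nonempty $B\subseteq V$, let $\pi_B$ be the probability that agent $n$ is convinced when the speakers in $B$ send independent uniform messages and the others send $g_j(x_j)$. Bound the rule of each consenting speaker by (b) and expand the product. For every $K$ that omits a speaker, agent $n$ is then convinced with probability at most $2^n\sum_{B\ne\emptyset}\pi_B$.

To bound $\mathbb E_g\pi_B$, fix $x$ and a candidate $x'\in\mathcal T$ with $x'_n=x_n$. Let $B'=B\cup\{j:x'_j\ne x_j\}$. The candidate matches all messages with probability $1/m(B')$. By the definition of $\mathcal T$, at most $\exp(lH(B'|N\setminus B')+2\Delta)$ of its members agree with $x$ outside $B'$. Summing over $B'$ and using the lower bound in Equation 2,
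$$\mathbb E_g\Big[2^n\sum_{B\neq\emptyset}\pi_B\Big]\le8^n\exp\big(-l\Gamma+(3n+2)\Delta\big).$$

By Markov's inequality, some fixed $g$ makes both error quantities at most three times their averages. This $g$ satisfies properties 2 and 3. It is part of the public description of the test, so no shared randomness is used. □

**Theorem 1.** *Assume announced exploration. Let $\sigma$ be connected and $\beta\in(0,1)$. As $\alpha\to0$, there is an $\alpha$-harmless test with power at least $1-\beta$ and sample size*
$$\frac{\ln(1/\alpha)}{\Gamma}+O\big(\sqrt{\ln(1/\alpha)}\big).$$
*The implied constant depends only on $\sigma$ and $\beta$.*

*Proof.* Choose $l$ of this size so that $\exp(-l\Gamma+c\sqrt l)\le\alpha/2$. The agents play $L$ for $l$ rounds, and then transmit the messages of Lemma 4 using Lemma 1.

Next, agent $n$ draws $y_n'$ uniformly from $[\lceil2/\alpha\rceil]$. It transmits $y_n=1$ if it consents and is convinced, and $y_n=y'_n$ otherwise. If $y_n=1$, all consenting agents accept. If not, they continue with $L$. By property 2 of Lemma 4, the power is at least $1-\beta$.

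Let $K\ne N$. The vector $(y_1,\dots,y_{n-1},y_n')$ is exactly uniform, so transmitting it generates a play with distribution $P_\emptyset$. The actual record can be coupled to equal this play unless agent $n$ is convinced or $y_n'=1$. Each of these events has probability at most $\alpha/2$. □

### 4.1 Examples

**Example 1:** For two agents, $\Gamma=I(s_1;s_2)$. The usual correlated equilibrium of Chicken is uniform on three of the four joint actions, which gives $\Gamma\approx0.174$. Each tenfold reduction in harm asymptotically costs about 13 more signals. In contrast, the advice $(1,5,2,10)/18$ in the first example of [18] is a product distribution, so it has $\Gamma=0$.

**Example 2:** If all agents receive the same fair bit, then $\Gamma=(\ln2)/(n-1)$. If they receive uniform bits conditioned on having an even sum, then $\Gamma=\ln2$. For $n\ge3$ the second mediator is the better one, even though any two of its signals are independent. The secret key capacities of these mediators are the same two numbers in the opposite order.

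## 5 A Matching Lower Bound

In this section we make no assumption on $L$. Our tool is the functional Loomis–Whitney inequality (see [13]). Let $z=(z_1,\dots,z_k)$ range over a product of $k\ge2$ finite sets, and let $G_i\ge0$ depend only on $z_{-i}$. Then
$$\sum_z\prod_{i=1}^kG_i(z_{-i})^{1/(k-1)}\le\prod_{i=1}^k\Big(\sum_{z_{-i}}G_i(z_{-i})\Big)^{1/(k-1)}.\tag{3}$$
It takes the place of the cut-and-paste property of communication protocols [6], which requires the parties' private randomness to be independent.

Fix a partition $\mathcal P$ with $k\ge2$ blocks, and define
$$\iota(x)=\ln\frac{p(x)^{k-1}}{\prod_{B\in\mathcal P}p(x_{N\setminus B})}.$$
This is a sum of $l$ independent, identically distributed, bounded terms with mean $D(\mathcal P)$.

**Theorem 2.** *Let $\Lambda$ be $\alpha$-harmless, and let $E$ be an event determined by the first $T$ rounds of the record. Suppose that these rounds depend only on the first $l$ signals, as is always true for $l=T$. Then for every real $\lambda$,*
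$$P_N(E)\le\Pr[\iota(x)>\lambda]+4e^{\lambda/(k-1)}\big(P_\emptyset(E)+k\alpha\big).\tag{4}$$

*Proof.* Write each round as a sequence of moves, one for each agent followed by the state transition. This is only notation, and agents still do not see each other's current moves. For a prefix $h$ of the moves in the first $T$ rounds, define three quantities.

- $q(h)$ is the product of the transition probabilities in $h$.
- $f_B(x_B,h)$ is the probability that the agents in $B$, using $\Lambda$ with signals $x_B$, make their moves in $h$ when shown the other moves of $h$.
- $v_B(h)$ is the same probability when they use $L$.

Let
$$w_B(h)=\sum_{x_{N\setminus B}}p(x_{N\setminus B})\prod_{B'\ne B}f_{B'}(x_{B'},h),$$
where $B$ and $B'$ range over $\mathcal P$. Private coins are independent, so
$$P_\emptyset(h)=q\prod_Bv_B,\qquad P_{N\setminus B}(h)=q\,v_Bw_B.$$

Let $Q(h)$ be the probability, when $K=N$, that $h$ occurs and $\iota(x)\le\lambda$. Put $M=e^{\lambda/(k-1)}$. If $\iota(x)\le\lambda$, then
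$$p(x)\prod_Bf_B\le M\prod_B\Big(p(x_{N\setminus B})\prod_{B'\ne B}f_{B'}\Big)^{1/(k-1)}.$$
Summing over $x$ and applying Equation 3 gives
$$Q(h)\le M\,q(h)\prod_Bw_B(h)^{1/(k-1)}.\tag{5}$$

Call $h$ *ordinary* if every prefix $h'$ of $h$, including $h$ itself, has $P_\emptyset(h')>0$ and $P_{N\setminus B}(h')\le2P_\emptyset(h')$ for all $B$. An ordinary prefix satisfies $w_B\le2\prod_{B'\ne B}v_{B'}$ for all $B$. Equation 5 then gives
$$Q(h)\le2^{k/(k-1)}MP_\emptyset(h)\le4MP_\emptyset(h).\tag{6}$$

Let $F$ be the set of minimal prefixes that are not ordinary, and take $h\in F$. If the last move of $h$ is a transition, then that transition has probability zero, and so $Q(h)=0$.

Otherwise the last move belongs to an agent in some block $B_0$. This move changes neither $w_{B_0}$ nor any $v_B$ with $B\ne B_0$. Hence $w_{B_0}\le2\prod_{B\ne B_0}v_B$ still holds at $h$, and Equation 5 gives
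$$Q(h)\le2M\prod_{B\ne B_0}P_{N\setminus B}(h)^{1/(k-1)}\le2M\max_BP_{N\setminus B}(h).$$

Because $h\in F$, a maximizing block $B$ has $P_{N\setminus B}(h)\ge2P_\emptyset(h)$. Let $F_B$ consist of the prefixes in $F$ that satisfy this inequality for $B$. The prefixes in $F$ describe disjoint events, so harmlessness gives
$$\tfrac12P_{N\setminus B}(F_B)\le P_{N\setminus B}(F_B)-P_\emptyset(F_B)\le\alpha.$$
Therefore $Q(F)\le4kM\alpha$.

A prefix that contains an acceptance is not ordinary. Thus every record either has a prefix in $F$ or has an ordinary prefix of $T$ full rounds. Summing Equation 6 over the latter prefixes in $E$ proves Equation 4. □

We can now give the exact cost of harmless testing.

**Theorem 3.**

1. *Let $\sigma$ be connected, assume announced exploration, and fix $\beta\in(0,1)$. As $\alpha\to0$, the least sample size of an $\alpha$-harmless test with power at least $1-\beta$ is*
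$$\frac{\ln(1/\alpha)}{\Gamma}\pm O\big(\sqrt{\ln(1/\alpha)}\big).$$
*The lower bound holds for every $L$.*
2. *If $\sigma$ is not connected, then every $\alpha$-harmless test, even one that reads infinitely many signals, satisfies $P_N(E)\le4P_\emptyset(E)+8\alpha$ for every event $E$. In particular, its power is at most $8\alpha$.*

*Proof.* The upper bound in part 1 is Theorem 1. For the lower bound, take a partition that attains $\Gamma$. Let $\lambda=lD(\mathcal P)+c\sqrt l$, with $c$ chosen by Chebyshev's inequality so that $\Pr[\iota>\lambda]\le(1-\beta)/2$. Let $E$ be the event that someone accepts by round $T$, so that $P_\emptyset(E)=0$. Letting $T\to\infty$ in Equation 4 gives
$$(1-\beta)/2\le4k\alpha\exp(l\Gamma+c\sqrt l),$$
which rearranges to the claimed bound.

For part 2, partition $N$ into two independent groups. Then $k=2$ and $\iota=0$. Equation 4 with $l=T$ and $\lambda=0$ proves the inequality for all events determined in finite time. The monotone class theorem extends it to all events. □

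Part 2 also rules out drifting toward the advice without formally accepting it. If the empirical play of $L$ has probability zero of converging to a disconnected $\sigma$, then a harmless test can produce such convergence with probability at most $8\alpha$.

## 6 Repeated Testing

As in [18], we can repeat the test to achieve the first goal with probability one.

**Theorem 4.** *Assume announced exploration. There are $\alpha$-harmless tests of power one for all $\alpha>0$ if and only if $\sigma$ is connected.*

*Proof.* Necessity is part 2 of Theorem 3. For sufficiency, run the test of Theorem 1 on successive disjoint blocks of signals until the agents accept. In the $v$th run use $\beta=1/2$ and harm $\alpha2^{-v}$.

If $K=N$, each run leads to acceptance with conditional probability at least $1/2$. If $K\ne N$, the vectors $(y_1,\dots,y_{n-1},y'_n)$ of the different runs are independent and uniform. The coupling in Theorem 1 then fails with total probability at most $\sum_v\alpha2^{-v}=\alpha$. □

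We now turn to hidden exploration. Agents can no longer decode messages, since they do not know each other's mixed actions. Instead we use local functions of the signals that are correlated only when all $n$ of them are present.

**Lemma 5.** *If $\sigma$ is connected, then there are an integer $b$ and functions $F_j:S_j^b\to[-1,1]$ with the following properties.*

1. *For $b$ independent draws from any distribution on $S$, we have $\mathbb E\prod_{j\in B}F_j=0$ for every nonempty $B\subsetneq N$.*
2. *For $b$ independent draws from $\sigma$, we have $\rho:=\mathbb E\prod_{j\in N}F_j>0$.*

The proof is in the Appendix.

**Theorem 5.** *Assume hidden exploration, let $\sigma$ be connected, and let $\alpha\in(0,1/2)$.*

1. *In every stochastic game there is an $\alpha$-harmless test of power at least $1-\alpha$ that lasts a fixed number of rounds. For constant $\gamma_t$, this number is $O(\ln(1/\alpha))$.*
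2. *In every repeated game there is an $\alpha$-harmless test of power one.*

*In both tests, $\Lambda_i$ uses no learning algorithm other than $L_i$. Both remain $\alpha$-harmless if the mediator actually draws its independent signals from a fixed distribution other than $\sigma$.*

*Proof.* Divide time into blocks, each consisting of $b$ *sampling rounds* followed by one *free round*. The *listener* of block $v$ is the agent $i\equiv v\pmod n$. Let $d_j$ equal $1$ on the first action of agent $j$, $-1$ on its second action, and $0$ on all others.

We first define *basic play*. In the last sampling round $t$ of a block, each consenting agent computes $F_j$ from that block's $b$ signals. Each consenting agent other than the listener then plays action $a$ with probability
$$L_j(a|h)+\gamma_tF_jd_j(a).$$
This is a distribution by hidden exploration. All other actions are drawn from $L$.

The block's signals are independent of the history $h$. Expand the product of the agents' action probabilities. Every term other than $\prod_jL_j(a_j|h)$ involves a nonempty proper subset of the $F_j$, and so has mean zero. Basic play therefore has distribution exactly $P_\emptyset$ for every $K$.

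The listener $i$ records $Y_v=F_i\prod_{j\ne i}d_j(a_j^t)\in[-1,1]$. Put $w_v=(2\gamma_t)^{n-1}$ and $\mu_j=\sum_aL_j(a|h)d_j(a)$. Given $h$ and the signals of earlier blocks, the mean of $Y_v$ is
$$\mathbb E\Big[F_i\prod_{j\ne i}\big(\mu_j+2\gamma_tF_j\mathbf 1[j\in K]\big)\Big]=\begin{cases}\rho w_v&\text{if }K=N,\\0&\text{if }i\in K\ne N.\end{cases}\tag{7}$$
The second case holds for every signal distribution.

Summing over the blocks so far in which $i$ was the listener, define
$$W_i=\sum_vw_v^2,\qquad Z_i=\rho\sum_vw_vY_v-\rho^2W_i/2.$$
The assumptions on $\gamma_t$ imply that $W_i\to\infty$.

**Part 1.** Use basic play until $W_i\ge8\rho^{-2}\ln(n/\alpha)$ for all $i$. Agent $i$ then accepts if $Z_i\ge0$, and otherwise continues with $L_i$. By Equation 7 and the Azuma–Hoeffding inequality, each consenting agent errs with probability at most $\exp(-\rho^2W_i/8)\le\alpha/n$. A union bound gives both harmlessness and power.

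**Part 2.** Let $2\delta>0$ be the distance from $\sigma$ to the compact set of disconnected distributions on $A$. Agent $i$ uses basic play until the end of the first block with $Z_i\ge\ln(n/\alpha)$, and then accepts.

After accepting, it follows the advice in all free rounds. It follows the advice in the sampling rounds of a block if the empirical distribution of the earlier free rounds is within $\delta$ of $\sigma$. Otherwise it uses basic play in those rounds.

Suppose $K\ne N$. Under basic play, $e^{Z_i}$ is a supermartingale by Equation 7 and Hoeffding's lemma. By Ville's inequality, it ever reaches $n/\alpha$ with probability at most $\alpha/n$. Play is basic until the first acceptance, so the test is $\alpha$-harmless.

Suppose $K=N$, and let $O$ be the set of agents who ever accept. If $O$ is a nonempty proper subset, then in all late free rounds the agents in $O$ play fresh signals, while the others ignore those signals. Apply the martingale strong law to each of the finitely many possible values of $O$. It shows that the empirical distribution of the free rounds approaches the set of disconnected distributions. Eventually it is therefore more than $\delta$ from $\sigma$.

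Thus, almost surely on the event $O\ne N$, including the case $O=\emptyset$, the sampling rounds of all late blocks use basic play. Equation 7 and the martingale strong law then give $Z_i=(\rho^2/2+o(1))W_i\to\infty$ for every $i$. Every agent accepts, which is a contradiction.

Hence $O=N$ almost surely. The empirical distribution of the free rounds then converges to $\sigma$, and from some time on all agents follow the advice in every round. □

## 7 Conclusion

Learning agents can determine whether a mediator's advice is a correlated equilibrium without acting on it. For exploring learners, this is possible exactly when the signals are connected. With announced exploration, each signal supplies exactly $\Gamma$ nats of protection to first order. The guarantee concerns the whole distribution of play, so it survives discounting, irreversible states and learners who never forget.

Several questions remain. Our sharp bound counts signals, whereas the optimal number of rounds also depends on how quickly the learners explore. We have not determined the optimal constant under hidden exploration, nor made the test of Section 4 computationally efficient. Finally, as in [18], consenting agents run the test as prescribed. An agent who tries to impersonate a missing one would lead to a different problem.

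## A Proof of Lemma 2

We use two standard facts about set functions [21, Chapters 46 and 48].

- **Dilworth truncation.** Let $f$ be supermodular. Let $\hat f(B)$ be the maximum of $\sum_if(B_i)$ over partitions of $B$ into nonempty sets, with $\hat f(\emptyset)=0$. Then $\hat f$ is supermodular.
- **Frank's sandwich theorem.** If a supermodular function lies below a submodular function and both vanish at $\emptyset$, then some additive function lies between them.

*Proof.* Entropy is submodular, so $f(B)=H(N)-H(N\setminus B)+\Gamma$ is supermodular on the subsets of $V$. Let $B_1,\dots,B_k$ partition a nonempty set $B\subseteq V$. Adding the block $N\setminus B$, which contains agent $n$, gives a partition $\mathcal P$ of $N$ with $k+1$ blocks. Then
$$H(B)-\sum_{i=1}^kH(B_i|N\setminus B_i)=D(\mathcal P)\ge k\Gamma.$$
Hence $\hat f\le H$. The sandwich theorem gives $r$ with $f(B)\le\hat f(B)\le r(B)\le H(B)$ for every nonempty $B\subseteq V$. □

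## B Proof of Lemma 3

*Proof.* Give the span of $\nu_1,\dots,\nu_d$ the $\ell_1$ norm. Auerbach's lemma [19] states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Extending these functionals by the Hahn–Banach theorem, we obtain a basis $e_1,\dots,e_{d'}$ of the span, with $d'\le d$, and functions $\psi_k$ on $X$ such that
$$\|e_k\|_1=1,\qquad\|\psi_k\|_\infty\le1,\qquad\langle e_k,\psi_{k'}\rangle=\mathbf 1[k=k'].$$

Let $X^*=\{z:\max_k|e_k(z)|>\theta/m\}$, so that $|X^*|\le dm/\theta$. Define
$$\xi_y(z)=\mathbf 1[z\notin X^*]\,\big(\mathbf 1[g(z)=y]-1/m\big),\qquad\epsilon_{k,y}=\langle e_k,\xi_y\rangle.$$
Each $\epsilon_{k,y}$ is a sum of independent centred terms bounded by $\theta/m$, with total variance at most $\theta/m^2$. Bernstein's inequality gives
$$\Pr\big[|\epsilon_{k,y}|>\eta/(dm)\big]\le2\exp\big(-\eta^2/(3d^2\theta)\big).$$

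Suppose that none of these at most $dm$ events occurs. Then $c_y=\sum_k\epsilon_{k,y}\psi_k$ satisfies $\|c_y\|_\infty\le\eta/m$. Set
$$W(y|z)=\frac1m+\frac{\xi_y(z)-c_y(z)}{1+\eta}.$$
Since $\xi_y-c_y\ge-(1+\eta)/m$ and $\sum_y\xi_y=\sum_yc_y=0$, each $W(\cdot|z)$ is a distribution.

The function $\xi_y-c_y$ is orthogonal to every $e_k$, and hence to every $\nu_k$. This proves (a). The bound $\xi_y(z)-c_y(z)\le\mathbf 1[g(z)=y]+\eta/m$ proves (b). Finally, for $z\notin X^*$ we have $W(g(z)|z)\ge1/(1+\eta)\ge1-\eta$, which proves (c). □

## C Proof of Lemma 5

*Proof.* For functions $\phi_j:S_j\to[-1,1]$, let $M(B)=\mathbb E_\sigma\prod_{j\in B}\phi_j(s_j)$ and $M(\mathcal P)=\prod_{B\in\mathcal P}M(B)$. If $\mathcal P$ has at least two blocks, then $M(N)-M(\mathcal P)$ is a polynomial in the values of the $\phi_j$. Its coefficients are $\sigma(s)-\prod_{B\in\mathcal P}\sigma_B(s_B)$, and they are not all zero because $\sigma$ is connected. We can therefore choose the $\phi_j$ so that $M(N)$ is nonzero and differs from every such $M(\mathcal P)$.

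Let $\Phi_j$ be the product of $\phi_j$ over $k$ independent signals. The joint cumulant of $\Phi_1,\dots,\Phi_n$ is
$$\kappa_k=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\,M(\mathcal P)^k,$$
where the sum includes the one-block partition. The sequences $(z^k)_{k\ge1}$ for distinct nonzero $z$ are linearly independent, and the base $M(N)$ occurs exactly once. Hence $\kappa_k\ne0$ for some $k$, which we fix.

The last step is a real-valued variant of Good's formula for cumulants [15]. Let $G=\{\epsilon\in\{\pm1\}^n:\prod_j\epsilon_j=1\}$. Using $b=k|G|$ signals, form an independent copy $\Phi^\epsilon$ for each $\epsilon\in G$, and set
$$F_j=\frac1{|G|}\sum_{\epsilon\in G}\epsilon_j\Phi_j^\epsilon.$$

Cumulants are multilinear and add over independent vectors. For nonempty $B$, the joint cumulant of $(F_j)_{j\in B}$ is therefore that of $(\Phi_j)_{j\in B}$ multiplied by
$$|G|^{-|B|}\sum_{\epsilon\in G}\prod_{j\in B}\epsilon_j.$$
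This factor is zero unless $B=N$, whatever the signal distribution. The moment–cumulant formula now gives property 1. Under $\sigma$ it also gives $\mathbb E\prod_jF_j=|G|^{1-n}\kappa_k\ne0$. Changing the sign of $F_1$ if necessary gives property 2. □
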